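\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sequential Optimal Unimodal Fitting Without Sorting: Tight Bounds for Linear Losses on Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal unimodal fit under linear losses is a rectangle, which can be maintained in $O(\log N)$ time per sample. We determine how far this can be improved for i.i.d.\ samples in the comparison model. Suppose some rectangle improves on the lowest constant fit by $\gamma$ in expectation, and all $N$ outputs must be exact empirical minimizers with probability $1-\delta$. The optimal expected time per sample is then $\Theta(\min\{\log N,\ \log(1/\gamma)+\log\log(1/\delta)\})$. In particular, it is constant for fixed $\gamma$ and $\delta$. If the outputs must stay exact over an infinite stream, the optimal rate is $\log\log\log N$. All lower bounds are unconditional and hold for unweighted classification.
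\end{abstract}

\section{Introduction}

Many learning systems produce a real score, which a second stage turns into an estimate or a decision. This stage may be parametric \cite{platt}, or it may only prescribe a shape, as in isotonic \cite{ayer,zadrozny} and unimodal \cite{stout} regression. When labeled samples keep arriving, the cost of keeping the fit optimal becomes a central concern.

For linear losses, Gokcesu and Gokcesu \cite{source} showed that an optimal unimodal fit is a rectangle and, building on their monotone algorithm \cite{monotone}, maintained it in $O(\log N)$ time per sample. Related trees for maximum weight intervals appear in computational geometry \cite{dobkin,cortes,barbay}. In \cite{source}, the logarithmic rate is called optimal because placing a new score in sorted order takes that long. However, an algorithm only has to report two thresholds, so this is not yet a lower bound.

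On worst-case inputs, even a single error-minimizing threshold needs $\Omega(N\log N)$ time \cite{aronov}. Adaptive algorithms save work when the input has long runs of one label or is nearly sorted \cite{barbay}, but noisy independent samples have neither property. Sampling methods for decision trees \cite{domingos,tiwari} are fast when the best split is well separated from the rest. Here, neighboring rectangles differ by a single sample, and we require the exact minimizer after every arrival.

In this work, we prove matching upper and lower bounds for i.i.d.\ samples from an unknown distribution. With signal strength $\gamma$ and failure probability $\delta$, the cost per sample is
\begin{align*}
\Theta\Big(\min\Big\{\log N,\ \log\frac1\gamma+\log\log\frac1\delta\Big\}\Big).
\end{align*}
Thus, the rate of \cite{source} cannot be improved if the signal is polynomially weak or no error is allowed. For a fixed signal strength, Theorems \ref{thm:main} and \ref{thm:infinite} give the following optimal rates.
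\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Time per sample\\
\hline
$N$ exact outputs, with probability $1$ & $\log N$\\
$N$ exact outputs, with prob.\ $1-1/N$ & $\log\log N$\\
Exact forever, with probability $0.99$ & $\log\log\log N$\\
$N$ exact outputs, with probability $0.99$ & $1$\\
\hline
\end{tabular}
\end{center}

The algorithm borrows sampled pivots from \cite{floyd}, randomly truncated multilevel estimates from \cite{rhee} and optimistic refinement from \cite{munos}. The closest analysis is that of Grill, Valko and Munos \cite{grill}, who count the near-maxima of one Brownian path. We need such a count for an arbitrary drift and for all times of a growing sample. The lower bounds use lazily revealed random digits, as in \cite{seidel}, and the second moment method with paired perturbations, as in \cite{paninski}.

\section{Preliminaries}

\subsection{Problem Definition}

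We observe i.i.d.\ samples $(x_i,z_i)$ with scores $x_i\in\mathbb{R}$ and losses $z_i\in[-1,1]$. At time $t$, we want a unimodal map $q$ into $[Q_0,Q_1]$ that minimizes $\sum_{i\le t}z_iq(x_i)$. By \cite[Theorem 1]{source}, some minimizer equals $Q_1$ on a possibly empty interval $(a,b]$ and $Q_0$ elsewhere. We call $(a,b]$ a rectangle and $a\le b$ its thresholds.

\begin{definition}
Let $F_t(x)=-\sum_{i\le t}z_i\one\{x_i\le x\}$. The gain of $I=(a,b]$ is $F_t(I)=F_t(b)-F_t(a)$. A rectangle is optimal at time $t$ if it has the largest gain, and $\Delta$-optimal if its gain is within $\Delta$ of the largest.
\end{definition}

Algorithms access the scores only through pairwise comparisons, and they report thresholds that are observed scores or $\pm\infty$. A comparison, an output, an arithmetic operation on other numbers and a uniform random number each take unit time. We write $T_N$ for the time spent up to the $N^{th}$ output.

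\begin{definition}
The class $\Pc_\gamma$ consists of the distributions of $(x,z)$ for which $x$ has no atoms and
\begin{align}
\E[z^2\mid x]&\ge\gamma &&\text{almost surely},\label{eq:var}\\
\E[-z\one\{x\in I^*\}]&\ge\gamma &&\text{for some rectangle } I^*.\label{eq:edge}
\end{align}
\end{definition}

In unweighted classification, $z=\pm1$ and \eqref{eq:var} is automatic. Condition \eqref{eq:edge} then says that some interval has an error rate at least $\gamma$ below that of always predicting $0$. We do not assume smoothness, a margin or a unique best interval, and $\E[z\mid x]$ may have any shape.

\begin{definition}
Consider the algorithms whose first $N$ outputs are all optimal with probability at least $1-\delta$ under every $P\in\Pc_\gamma$. The cost $\Tc(N,\gamma,\delta)$ is the infimum of $\sup_{P\in\Pc_\gamma}\E[T_N]/N$ over these algorithms.
\end{definition}

Throughout, $\log$ has base $2$, and $c,C$ are positive absolute constants that may change between occurrences.

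\subsection{Reduction from Comparisons to Digits}

Let $u_1,u_2,\ldots$ be independent and uniform on $[0,1]$, and suppose their binary digits are revealed one at a time, most significant first. The known digits of $u_i$ confine it to a dyadic interval. Suppose each choice of what to reveal depends only on what is already known. Then, by induction, the $u_i$ remain conditionally independent and uniform on their intervals.

\begin{lemma}\label{lem:digits}
Any adaptive sequence of at most $B$ comparisons, among the $u_i$ or with known numbers, can be answered by revealing at most $4B$ digits in expectation.
\end{lemma}
\begin{proof}
To compare $u_i$ and $u_j$, work in rounds until their intervals have disjoint interiors. If the intervals are equal, reveal one digit of each number. If they are strictly nested, reveal one digit of the number with the longer interval. To compare $u_i$ with a known number, reveal one digit per round until that number is not interior to the interval. Each round uses at most two digits and, given the past, is the last with probability at least $1/2$.
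\end{proof}

\section{Offline Lower Bounds for the Optimal Rectangle}

In this section, the algorithm receives all $N$ samples at once and produces only the last output. We count only comparisons, and all losses are $\pm1$.

\subsection{Weak Signals: $\Omega(N\log(1/\gamma))$ Comparisons}

Let $K=2^d$ and $M=K^2\le\sqrt N$, where the integer $d$ exceeds a large absolute constant. Set
\begin{align*}
\eta=\sqrt{384M\ln M/N}\le 1/4.
\end{align*}
Draw $z=-1$ with probability $1/4$ and $z=1$ otherwise. Independently, draw $u\in[0,1)$ and write $Mu=\ell+v$ with an integer $\ell$ and $v\in[0,1)$. The score is
\begin{align*}
x=\begin{cases}\ell+v/2,& z=-1\quad(\text{bump }\ell),\\ \ell+(1+v)/2,& z=1\quad(\text{valley }\ell).\end{cases}
\end{align*}
Under $P_\varnothing$, $u$ is uniform. For even $h\in\{0,\ldots,M-2\}$, under $P_h$ the density of $u$ is $1+\eta$ where $\ell=h$, is $1-\eta$ where $\ell=h+1$, and is $1$ elsewhere. Each $P_h$ belongs to $\Pc_{1/(4M)}$.

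\begin{lemma}\label{lem:planted}
Under $P_h$, with probability at least $1-4/M$, every optimal rectangle contains exactly the samples of bump $h$. In that case, the right threshold of an optimal output is a sample of bump $h$.
\end{lemma}
\begin{proof}
Let $\mu=N/(4M)$. Each of the $2M$ bump and valley counts has mean between $3\mu/4$ and $4\mu$. By the Chernoff bound, it deviates by $\eta\mu/2$ or more with probability at most $2e^{-\eta^2\mu/48}=2M^{-2}$. If none does, bump $h$ is strictly the largest bump, every bump has fewer than $2\mu$ samples, and every valley has more than $2\mu$. A rectangle that meets several bumps contains the valleys between them, so it gains less than the count of its last bump. This proves the first claim. The second follows because valley $h$ is nonempty, which excludes $b=+\infty$.
\end{proof}

\begin{theorem}\label{thm:edge}
Let $\beta=10^{-4}$ and $B=\beta Nd/40$. For every algorithm, there is an $h$ such that, under $P_h$, the probability of returning an optimal rectangle within $B$ comparisons is at most $1/4$.
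\end{theorem}
\begin{proof}
Run the algorithm for at most $B$ comparisons. Answer a comparison of $x_i$ and $x_j$ by applying the procedure of Lemma \ref{lem:digits} to $u_i$ and $u_j$. This finds their first differing digit. If it is among the first $2d$, the scores are ordered as the $u$ values. Otherwise, they share $\ell$ and are ordered by loss and then by $u$.

The first $d$ digits of $u_i$ give its region, one of $K$. The other digits form its remainder in $[0,1)$. Losses and regions have the same law under all our distributions. Given these, the remainders are independent and uniform, except that under $P_h$ those in the region of bump $h$ have a density $p_h$. For even $h,h'$ in one region,
\begin{align}
\int_0^1p_hp_{h'}=1+\frac{2\eta^2}{K}\one\{h=h'\}.\label{eq:inner}
\end{align}
Call a sample inspected once its digit $d+1$ is requested. We may give each region an i.i.d.\ tape of remainders and hand out its entries in the order of inspection.

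Let $s=\lfloor\beta N/K\rfloor$. For a region $\rho$, let $Y_\rho$ be the event that more than $s$ of its samples are inspected, or that the run returns one of its samples as the right threshold. This event depends on tape $\rho$ only through the first $s$ entries.

Under $P_\varnothing$, Lemma \ref{lem:digits} shows that at most $4B/d$ samples are inspected in expectation. Hence
\begin{align*}
\frac1K\sum_\rho P_\varnothing(Y_\rho)\le\frac1K+\frac{4B}{dK(s+1)}\le\frac1K+\frac1{10}.
\end{align*}
Fix a region $\rho$ whose probability is at most this bound, and choose $h$ uniformly among its $K/2$ even indices. By \eqref{eq:inner}, the $\chi^2$ divergence of the first $s$ entries of its tape from the uniform law is
\begin{align*}
\frac2K\Big[\Big(1+\frac{2\eta^2}{K}\Big)^s-1\Big]\le 2M^{-1/2+768\beta}\le2M^{-2/5}.
\end{align*}
The total variation distance is thus at most $M^{-1/5}$. Everything else that determines $Y_\rho$ is independent of these entries and has an unchanged law. So, for some $h$ in region $\rho$,
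\begin{align*}
P_h(Y_\rho)\le 1/K+1/10+M^{-1/5}.
\end{align*}
By Lemma \ref{lem:planted}, the probability of success within $B$ comparisons is at most $P_h(Y_\rho)+4/M\le1/4$.
\end{proof}

\subsection{High Confidence: $\Omega(N\log\log(1/\delta))$ Comparisons}

Here, one distribution $P^*\in\Pc_{1/2}$ suffices. The score is uniform on $[-1,1]$. The loss is $-1$ if $x<0$ and an independent fair sign otherwise. Let $\Fc_t$ be the $\sigma$-field generated by the first $t$ samples and all the random choices of the algorithm.

We use the following case of the reverse Chernoff bound of Klein and Young \cite{klein}. If $\sigma_1,\ldots,\sigma_m$ are independent fair signs and $\sqrt{6m}\le y\le m/2$, then
\begin{align}
\PP(\sigma_1+\cdots+\sigma_m\ge y)\ge e^{-9y^2/(2m)}.\label{eq:reverse}
\end{align}

The next lemma says that a fast algorithm leaves a large unsorted group of samples, whose order can still overturn its answer.

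\begin{lemma}\label{lem:hidden}
Let $N$ exceed an absolute constant, let $d\ge1$ be an integer with $2^d\le\sqrt N/500$, and let $\kappa=3\cdot10^4$. Under $P^*$, let $S$ be the event that the algorithm returns an optimal rectangle within $Nd/800$ comparisons. There are a $\sigma$-field $\Gc$ with $\Fc_{\lfloor N/2\rfloor}\subseteq\Gc\subseteq\Fc_N$ and an event $\Gamma\in\Gc$ such that $\PP(S\setminus\Gamma)\le1/4$ and
\begin{align*}
\PP(\text{the output is not optimal}\mid\Gc)\ge e^{-\kappa2^d}\one_\Gamma.
\end{align*}
\end{lemma}
\begin{proof}
Reveal $\Fc_{\lfloor N/2\rfloor}$, all losses and all negative scores. The hidden scores are independent and uniform on $[0,1]$, and there are at least $N/5$ of them with probability $1-o(1)$. Simulate at most $Nd/800$ comparisons by Lemma \ref{lem:digits}. In expectation, at most $N/200$ hidden scores have more than $d$ digits revealed. With probability at least $9/10$, at most $N/20$ do.

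If the run has returned a rectangle $(a,b]$, continue as follows.
\begin{enumerate}
\item Reveal in full $a$, $b$ and every score with more than $d$ known digits.
\item Reveal the first $d$ digits of the other hidden scores.
\item Choose a dyadic interval $J$ of length $2^{-d}$ with the most hidden scores, say $m$. Reveal all scores outside $J$.
\end{enumerate}
Let $\Gc$ be generated by everything revealed. Given $\Gc$, the $m$ hidden scores are independent and uniform on $J$. On the two events above, $m\ge(N/5-N/20-2)2^{-d}\ge N2^{-d}/10$.

Let $b'$ be the point of $[0,1]$ nearest to $b$. Then $F_N(b')\ge F_N(b)$. Choose $\xi\in J$ so that exactly half of $J$ lies between $b'$ and $\xi$. We can take the midpoint of $J$ if $b'\notin J$, and one of $b'\pm2^{-d-1}$ otherwise. Each hidden score falls between $b'$ and $\xi$ with probability $1/2$. Therefore,
\begin{align*}
Y\triangleq F_N(\xi)-F_N(b')=\bar Y+\tfrac12(\sigma_1+\cdots+\sigma_m),
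\end{align*}
where $\bar Y$ is $\Gc$-measurable and the $\sigma_i$ are conditionally independent fair signs. Let $\Gamma$ be the event that the run has returned and
\begin{align*}
a<0,&& m\ge N2^{-d}/10,&& \bar Y\ge-12\sqrt N.
\end{align*}
On $\Gamma$, \eqref{eq:reverse} applies with $y=25\sqrt N$ and gives $\PP(Y>0\mid\Gc)\ge e^{-\kappa2^d}$. If $Y>0$, the rectangle $(a,\xi]$ beats the output.

It remains to bound $\PP(S\setminus\Gamma)$. By Kolmogorov's inequality, $|F_N(x)-F_N(0)|\le5\sqrt N$ on $[0,1]$, except with probability $1/25$. Also, $F_N(0)>10\sqrt N$, except with probability $o(1)$. When both hold, every optimal rectangle has $a<0$, and $Y\ge-10\sqrt N$. By Chebyshev's inequality, $Y-\bar Y\le2\sqrt N$, except with probability $1/16$. Hence
\begin{align*}
\PP(S\setminus\Gamma)\le\tfrac1{10}+\tfrac1{25}+\tfrac1{16}+o(1)\le\tfrac14.
\end{align*}
\end{proof}

\begin{theorem}\label{thm:conf}
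Let $N$ and $d$ be as in Lemma \ref{lem:hidden}, and let $4\delta<e^{-\kappa2^d}$. An algorithm that errs with probability at most $\delta$ under $P^*$ makes at least $Nd/3200$ comparisons in expectation.
\end{theorem}
\begin{proof}
We have $\delta\ge e^{-\kappa2^d}\PP(\Gamma)$, so $\PP(\Gamma)\le1/4$ and $\PP(S)\le1/2$. The algorithm thus exceeds $Nd/800$ comparisons with probability at least $1/2-\delta\ge1/4$.
\end{proof}

\section{Online Algorithm with Matching Complexity}

The algorithm works in epochs. Epoch $k$ has $n=2^k$, serves the times $n/2<t\le n$, and starts afresh from the stored samples. It is allowed a failure probability $\varepsilon\in(0,1/4]$, and we set $\lambda=\ln(8/\varepsilon)$.

If $n$ is below a large absolute constant or $\lambda>n^{1/7}$, the epoch uses an exact logarithmic time structure \cite{source,barbay}. This costs $O(n\log\lambda)$ in these cases, so we exclude them from now on.

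\subsection{Useful Definitions}

Let $H=\lceil2k/3\rceil$ and $s=\lceil n^{1/6}\rceil$. Sort the first $s2^H-1$ scores, which takes $o(n)$ time, and take every $s^{th}$ as a pivot. The pivots cut the line into $2^H$ intervals, open on the left. These are the leaves of a complete binary tree, in which each node is the union of its leaves.

We maintain a \emph{frontier}, a set of nodes that partitions the line, initially the root alone. Each frontier node keeps an unordered list of its samples. A leaf on the frontier may later be \emph{sorted}.

\begin{definition}
Each sample receives an independent integer $G_i$ with $\PP(G_i\ge r)=r^{-2}$ for $r\ge1$. Every node $u$ has a counter. On or above the frontier, it is $F_t(u)$. If $u$ lies $r\ge1$ levels below a frontier node, it is
\begin{align}
-r^2\sum_{i\le t}z_i\one\{x_i\in u,\ G_i\ge r\}.\label{eq:counter}
\end{align}
\end{definition}

Thus, sample $i$ descends at most $G_i$ levels below the frontier, and $\E[G_i]<2$.

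\begin{definition}
An unsorted leaf $u$ has one candidate $p$, located at its left end. The estimate $\hat F(p)$ is the sum of the counters of the left siblings of the nodes on the path from the root to $u$. If the frontier node containing $u$ has depth $j$, the radius $e(p)$ is
\begin{align*}
e_j=C_0\sqrt{n\lambda}\,2^{-j/4},
\end{align*}
where $C_0$ is a large absolute constant. A sorted leaf has candidates at its left end and at each of its scores, with $\hat F=F_t$ and radius $0$.
\end{definition}

Order the candidates by leaf and then by location. The \emph{optimistic pair} is a pair $p\le p'$ that maximizes
\begin{align*}
U(p,p')=\hat F(p')-\hat F(p)+e(p)+e(p').
\end{align*}
To maintain it, each node stores a summary of its candidates: the minimum of $\hat F-e$, the maximum of $\hat F+e$ and the best pair, with estimates measured from the node's left end. A summary is computed from those of the children in $O(1)$ time. Indeed, the values of the right child are shifted by the counter of the left child, and the best pair lies in one child or has one member in each. A sorted leaf keeps the same summaries in a balanced search tree, at $O(\log n)$ time per sample.

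\subsection{Sequential Updates}

The epoch first inserts the $n/2$ old samples by Step 1. Each new sample is then processed as follows.
\begin{enumerate}
\item Send sample $i$ down to the frontier and append it to the list there. Send it $G_i$ further levels, stopping early at a leaf. If it reaches a sorted leaf, insert it there. Update the counters and summaries along its path.
\item If both members of the optimistic pair have radius $0$, output their locations and wait for the next sample.
\item Otherwise, \emph{open} the frontier node of a member with the larger radius. If this node is a leaf, sort it. If not, replace it on the frontier by its children, split its list, and recompute the counters below it. Update the summaries below and above it, and return to Step 2.
\end{enumerate}

For the analysis, we apply the distribution function of $x$ to all scores. This almost surely preserves their order. So we may assume that $x$ is uniform on $[0,1]$, with $0$ and $1$ in place of $\mp\infty$. The tree is \emph{balanced} if each leaf has length between $2^{-H-1}$ and $2^{1-H}$ and contains at most $4n2^{-H}$ of the first $n$ samples.

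\begin{lemma}\label{lem:accurate}
There is an event $\Ec$ of probability at least $1-\varepsilon/2$ on which the tree is balanced and, throughout the epoch,
\begin{align*}
|\hat F(p)-F_t(x)|\le e(p)
\end{align*}
for the candidate $p$ of every unsorted leaf and every $x$ in the closure of that leaf.
\end{lemma}
\begin{proof}
The length of a leaf is distributed as the $s^{th}$ smallest of $s2^H-1$ uniform variables. By the Chernoff bound, it is in the required range except with probability $2e^{-cs}$. Given such lengths, a leaf holds at most $s\le n2^{-H}$ of the initially sorted samples, plus a binomial number with mean at most $2n2^{-H}$. Since $n2^{-H}\ge n^{1/3}/2$, another Chernoff bound shows that balance fails with probability at most $Cne^{-cn^{1/6}}\le e^{-\lambda}$.

Now condition on samples that give a balanced tree. Fix a node $v$ of depth $j$ and a node $u$ that is $r\ge1$ levels below it. As $t$ grows, the difference between \eqref{eq:counter} and $F_t(u)$ runs through the partial sums of at most $4n2^{-j-r}$ independent centered terms, each bounded by $r^2$. By the maximal Hoeffding inequality, its absolute value stays below
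\begin{align}
r^2\sqrt{8n2^{-j-r}(\lambda+2j+2r)},\label{eq:error}
\end{align}
except with probability $2e^{-\lambda-2(j+r)}$. There are $h2^h$ pairs $(v,u)$ with $j+r=h$, so these probabilities sum to at most $2e^{-\lambda}$. This union bound covers every possible frontier. The total failure probability is at most $3e^{-\lambda}\le\varepsilon/2$.

An estimate uses at most one inexact counter for each $r$, and all of them lie below its own frontier node. The sum of \eqref{eq:error} over $r$ is at most $C\sqrt{n\lambda}\,2^{-j/4}$. Within a leaf, $F_t$ varies by at most $4n2^{-H}\le4\sqrt n\,2^{-j/4}$. A large $C_0$ covers both terms.
\end{proof}

\begin{lemma}\label{lem:open}
On $\Ec$, every output is optimal. Moreover, a node of depth $j$ is opened only if its closure contains a threshold of a rectangle that is $4e_j$-optimal at that time.
\end{lemma}
\begin{proof}
Map each threshold of an optimal rectangle to the last candidate of its leaf located at or before it. This preserves order, so by Lemma \ref{lem:accurate} the optimistic value $U(p,p')$ is at least the optimal gain. By the same lemma, the true gain between $p$ and $p'$ is at least $U(p,p')-2e(p)-2e(p')$. Both claims follow.
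\end{proof}

\subsection{Stability of the Thresholds}

The optimal thresholds may jump many times during an epoch. We show that, even so, all near-optimal thresholds of the epoch lie in a small set. Let $f(I)=\E[-z\one\{x\in I\}]$ and $W_t(I)=F_t(I)-tf(I)$. We begin with a standard maximal inequality.

\begin{lemma}\label{lem:maximal}
If $A\subseteq[0,1]$ is an interval of length $w$ and $mw\ge1$, then for all $R>0$,
\begin{align*}
\PP\Big(\max_{t\le m}\sup_{I\subseteq A}|W_t(I)|>R\sqrt{mw}\Big)\le CR^{-18}.
\end{align*}
\end{lemma}
\begin{proof}
The supremum over rectangles $I$ is a submartingale in $t$. By Doob's inequality, it suffices to bound its $18^{th}$ moment at $t=m$ by $C(mw)^9$. By symmetrization \cite{vdv}, we may replace $W_m(I)$ with $\sum_{i\le m}\sigma_iz_i\one\{x_i\in I\}$, where the $\sigma_i$ are independent fair signs. Condition on the samples and order the $\nu$ that lie in $A$ by score. The supremum is at most twice the largest absolute partial sum. The inequalities of Doob and Khintchine bound its $18^{th}$ moment by $C\nu^9$. Finally, $\nu$ is binomial with mean $mw\ge1$, so $\E[\nu^9]\le C(mw)^9$.
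\end{proof}

\begin{lemma}\label{lem:ties}
Let $A\subseteq[0,1]$ be an interval of length $w\le1/2$. Let $A_1,\ldots,A_{20}\subseteq A$ be closed intervals, in order, separated by gaps of length at least $g$. For $D\ge1$ and a fixed time $\tau$, the probability that the numbers $\max_{A_l}F_\tau$ are all within $D$ of each other is at most $(CD/\sqrt{\tau\gamma g})^{19}$.
\end{lemma}
\begin{proof}
The event depends only on the samples in $A$. Let $\pi_\theta$ be the Poisson mass function with mean $\theta$. The probability that there are $\nu$ such samples is
\begin{align*}
\pi_{\tau w}(\nu)\,\frac{\pi_{\tau(1-w)}(\tau-\nu)}{\pi_\tau(\tau)}\le C\pi_{\tau w}(\nu),
\end{align*}
by Stirling's formula. At the price of a constant factor, we may therefore assume that they form a Poisson process.

Condition on the samples in $A_1,\ldots,A_{20}$. The difference of two consecutive maxima is then a constant plus the gain of the gap between them. These $19$ gains are independent compound Poisson variables. By \eqref{eq:var}, each has variance $V\ge\tau\gamma g$. Its jumps are bounded by $1$, so the Berry--Esseen theorem, applied to ever finer i.i.d.\ decompositions, puts its distribution function within $C/\sqrt V$ of a normal one with variance $V$. It thus falls in a given interval of length $2D$ with probability at most $CD/\sqrt V$. Multiplying these bounds proves the lemma.
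\end{proof}

\begin{lemma}\label{lem:stable}
Let $R\ge2/\gamma$ be a power of two with $R^{17}\le n$, and let $\Delta=\sqrt nR^{-8}$. With probability at least $1-C/R$, there are at most $CR^9$ intervals of length $R^{-10}$ that cover the thresholds of all rectangles that are $\Delta$-optimal at some time $t\in[n/2,n]$.
\end{lemma}
\begin{proof}
For $0\le h\le10$, divide $[0,1]$ into closed cells of length $R^{-h}$, which we call level $h$. A cell of level $h\le9$ has $R$ children. Divide $[n/2,n]$ into $R^8/2$ windows $[\tau,\tau+nR^{-8}]$.

Apply Lemma \ref{lem:maximal} to each cell $A$ of level at most $9$, once for the first $n$ samples and once for each window. These are $O(R^{17})$ applications. Except with probability $C/R$, if $A$ has length $w$, $I\subseteq A$, and $t$ lies in the window starting at $\tau$, then
\begin{align*}
|W_t(I)|\le R\sqrt{nw},&&|W_t(I)-W_\tau(I)|\le R^{-3}\sqrt{nw}.
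\end{align*}
We assume these bounds from now on. Rescaling by $\tau/t$ cancels the unknown drift $f$, because
\begin{align*}
\frac\tau tF_t-F_\tau=\frac\tau t(W_t-W_\tau)-\Big(1-\frac\tau t\Big)W_\tau.
\end{align*}
Since $1-\tau/t\le2R^{-8}$, we obtain
\begin{align}
\Big|\frac\tau tF_t(I)-F_\tau(I)\Big|\le2R^{-3}\sqrt{nw}.\label{eq:freeze}
\end{align}

Next, near-optimal rectangles are wide. If $(a,b]$ is $\Delta$-optimal at time $t$, comparing it with $I^*$ from \eqref{eq:edge} gives
\begin{align*}
t(b-a)\ge tf((a,b])\ge t\gamma-2R\sqrt n-\Delta.
\end{align*}
Hence $b-a\ge2/R-6R/\sqrt n>1/R$.

Fix a window. Mark a cell if it contains the right threshold $b$ of a rectangle $(a,b]$ that is $\Delta$-optimal at some time $t$ in the window. Let $A$ have level $1\le h\le9$ and length $w$, and let $A'$ be a marked child. The corresponding $a$ lies to the left of $A$, so
\begin{align}
F_t(b)\ge F_t(x)-\Delta&&\text{for all }x\in A.\label{eq:local}
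\end{align}
Since $\Delta\le R^{-3}\sqrt{nw}$, \eqref{eq:freeze} gives
\begin{align*}
\max_{A'}F_\tau\ge\max_AF_\tau-D,&&D=3R^{-3}\sqrt{nw}\ge1.
\end{align*}

If $A$ has $39$ marked children, then $20$ of them are pairwise nonadjacent, and their maxima are within $D$ of each other. For a fixed choice of $20$ nonadjacent children, use Lemma \ref{lem:ties} with $g=w/R$. Here $\tau\gamma g\ge nw/R^2$, so such a near tie has probability at most $CR^{-38}$. There are at most $R^{20}$ choices of children, $2R^9$ cells and $R^8$ windows. Except with a further probability $C/R$, no such cell has more than $38$ marked children in any window.

The parent of a marked cell is marked, and level $1$ has $R$ cells. Each window thus has at most $38^9R$ marked cells of level $10$, which gives $O(R^9)$ in total. Left thresholds are handled in the same way, with minima in place of maxima.
\end{proof}

\subsection{Complexity Analysis}

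\begin{lemma}\label{lem:epoch}
Under every $P\in\Pc_\gamma$, an epoch can be run in expected time $O(n(\log(1/\gamma)+\log\lambda))$ so that all its outputs are optimal with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
Let $V_j$ be the set of nodes of depth $j$ whose closure contains a threshold of a rectangle that is $4e_j$-optimal at some time of the epoch. On $\Ec$, only these nodes are opened, by Lemma \ref{lem:open}. Put
\begin{align*}
\phi_j=\E\big[2^{-j}|V_j|\,\one\{\text{the tree is balanced}\}\big]\le1.
\end{align*}

Charge sample $i$ an amount $O(G_i)$ once, and again for each node that contains $x_i$ and is opened during the epoch. Charge it $O(H)$ more if its leaf is sorted. This pays for its insertion and for its part in all recomputations. Opening a node of depth $j$ takes a further $O(2^{H-j}+j)=O(n2^{-j})$ time. The sets $V_j$ and the balance event depend only on the samples, so they are independent of the $G_i$. The time $T$ of the epoch therefore satisfies
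\begin{align}
\E[T\one_\Ec]\le Cn\Big(1+\sum_{j=0}^H\phi_j+H\phi_H\Big).\label{eq:time}
\end{align}

Let $j_0=C_1(\log(1/\gamma)+\log\lambda)$, with $C_1$ a large constant. For $j_0\le j\le H$, take $R=2^{\lfloor j/64\rfloor}$. Then
\begin{align*}
R&\ge2/\gamma,& R^{17}&\le n,\\
4e_j&\le\sqrt nR^{-8},& 2^{1-j}&\le R^{-10}.
\end{align*}
In a balanced tree, nodes of depth $j$ are disjoint and have lengths between $2^{-j-1}$ and $2^{1-j}$. On the event of Lemma \ref{lem:stable}, those in $V_j$ lie within $CR^9$ intervals of length $3R^{-10}$, so $2^{-j}|V_j|\le C/R$. That event fails with probability at most $C/R$. Hence $\phi_j\le C2^{-j/64}$.

It follows that $\sum_j\phi_j=O(j_0)$. Also, $H\phi_H\le j_0$ if $H<j_0$, and $H\phi_H=O(1)$ otherwise. So \eqref{eq:time} is at most $\Lambda=Cnj_0$.

To control the time outside $\Ec$, stop the epoch after $2\Lambda/\varepsilon$ steps and output empty rectangles for its remaining times. By Markov's inequality, the probability that $\Ec$ holds and the epoch is stopped is at most $\varepsilon/2$. The failure probability is thus at most $\varepsilon$, and the expected time is at most $\Lambda+(\varepsilon/2)(2\Lambda/\varepsilon)+O(n)=O(\Lambda)$.
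\end{proof}

The algorithm uses $\gamma$ only in this stopping rule. We can now combine the bounds.

\begin{theorem}\label{thm:main}
For $N\ge2$, $0<\gamma\le1/2$ and $0\le\delta\le1/4$,
\begin{align*}
\Tc(N,\gamma,\delta)=\Theta\Big(\min\Big\{\log N,\ \log\frac1\gamma+\log\log\frac1\delta\Big\}\Big),
\end{align*}
with absolute constants. For $\delta=0$, the minimum is $\log N$.
\end{theorem}
\begin{proof}
The bound $O(\log N)$ is that of \cite{source,barbay}. For $\delta>0$, let $L=\lceil\log N\rceil$ and run epoch $k\le L$ with $\varepsilon_k=\delta2^{k-L-1}$. These probabilities sum to at most $\delta$. By Lemma \ref{lem:epoch}, the expected time is at most
\begin{align*}
C\sum_{k\le L}2^k\Big(\log\frac1\gamma+\log\log\frac1\delta+L-k\Big),
\end{align*}
which is $O(N(\log(1/\gamma)+\log\log(1/\delta)))$.

For the lower bound, note that $\Tc\ge1$. Apply Theorem \ref{thm:edge} with the largest $d$ such that $4^d\le\min\{\sqrt N,1/(4\gamma)\}$. An algorithm with error at most $1/4$ then exceeds $B$ comparisons with probability at least $1/2$. So $\Tc\ge c\min\{\log N,\log(1/\gamma)\}$. Similarly, Theorem \ref{thm:conf} with the largest admissible $d$ gives $\Tc\ge c\min\{\log N,\log\log(1/\delta)\}$. If the parameters are too small for either theorem, the corresponding minimum is $O(1)$ and $\Tc\ge1$ suffices. Averaging the two bounds completes the proof.
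\end{proof}

\begin{remark}
The term $\log(1/\gamma)$ is due to the second threshold. If we fix $a=-\infty$, with estimate and radius $0$, the fit is monotone. Then \eqref{eq:local} holds directly, and \eqref{eq:edge} is not needed. For losses $\pm1$, the same proof gives $O(\log\log(1/\delta))$ time per sample under every distribution with atomless scores. Thus, at fixed confidence and with no signal assumption, monotone fitting costs $\Theta(1)$ per sample, whereas unimodal fitting costs $\Theta(\log N)$ by Theorem \ref{thm:edge}.
\end{remark}

Theorem \ref{thm:main} lets the algorithm spend most of its failure probability on the last epochs. On an infinite stream this is impossible, and the cost per sample must grow.

\begin{theorem}\label{thm:infinite}
Fix $0<\gamma\le1/2$ and $0<\delta\le1/4$. There is an algorithm such that, under every $P\in\Pc_\gamma$, all of its infinitely many outputs are optimal with probability at least $1-\delta$, and $\E[T_N]=O(N\log\log\log N)$. Conversely, every algorithm with this success probability under $P^*$ has $\E[T_N]\ge cN\log\log\log N$ for infinitely many $N$, even if only comparisons are counted.
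\end{theorem}
\begin{proof}
For the upper bound, use $\varepsilon_k=\delta/(2(k+1)^2)$ in Lemma \ref{lem:epoch}. Then $\log\lambda=O(\log\log k)$ for large $k$.

For the lower bound, let $N_k=2^k$ and $d_k=\lfloor\log(\ln k/(2\kappa))\rfloor$. Then $d_k\sim\log\log\log N_k$ and $e^{-\kappa2^{d_k}}\ge k^{-1/2}$. For large $k$, apply Lemma \ref{lem:hidden} to the run up to time $N_k$, obtaining $\Gc_k$ and $\Gamma_k$. Let $Z_k$ be the event that output $N_k$ is not optimal. Since $\Gc_k\subseteq\Fc_{N_k}\subseteq\Gc_{k+1}$, the $\Gc_k$ form a filtration and $Z_k\in\Gc_{k+1}$.

L\'evy's extension of the Borel--Cantelli lemma \cite{durrett} states that, almost surely, infinitely many $Z_k$ occur if $\sum_k\PP(Z_k\mid\Gc_k)=\infty$. Let $O$ be the event that all outputs are optimal. On $O$, we therefore have $\sum_kk^{-1/2}\one_{\Gamma_k}<\infty$ almost surely. As $L\to\infty$,
\begin{align}
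\frac1L\sum_{k\le L}\one_{O\cap\Gamma_k}\le\frac1{\sqrt L}\sum_kk^{-1/2}\one_{O\cap\Gamma_k}\to0.\label{eq:cesaro}
\end{align}

Suppose that, for all large $k$, the expected number of comparisons up to time $N_k$ is at most $N_kd_k/3200$. By Markov's inequality, the budget of Lemma \ref{lem:hidden} is exceeded with probability at most $1/4$. Hence $\PP(O\cap\Gamma_k)\ge3/4-1/4-1/4=1/4$ for all large $k$. By bounded convergence, this contradicts \eqref{eq:cesaro}.
\end{proof}

\section{Conclusion}

We determined, up to constant factors, the expected amortized cost of keeping a unimodal fit exactly optimal under linear losses on i.i.d.\ samples. Logarithmic time is necessary for polynomially weak signals and for algorithms that never err. For a fixed signal strength and confidence, the cost is constant on a known horizon and triply logarithmic on an infinite one. The lower bounds concern the comparison model, in which sorting itself costs $\log N$ per sample. The constants in our analysis are very large, and we have not tried to optimize them.

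\end{document}
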